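# Expected-Max Gaps Set the Minimax Rate of Offline RL with a Realizable Critic and a Known Behavior Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) often proceeds by sampling $N$ actions from the behavior policy and keeping the one that a critic prefers. Ghasemipour, Schuurmans and Gu (2021) suggested that the value lost by this step, $\Delta(s,N)$, measures the difficulty of an offline problem. In this work we show in what sense they were right. We consider discounted problems with independent transitions drawn from the occupancy of a known behavior policy, and a finite class of critics containing the in-support optimal Q-function. We assume neither concentrability nor Bellman completeness.

For every upper envelope on the gaps of the logged states that is at least a constant times $2^{-N}$, we determine the asymptotic minimax regret up to factors polynomial in the effective horizon and in $\log n$. The answer is an explicit optimization over selection schedules. The algorithm that attains it needs a target accuracy but not the envelope, and it tolerates an estimated behavior policy.

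Two consequences stand out. Uniform decay of the data-averaged gap suffices for learning. Yet when all that is known is $\Delta(s,N)\le N^{-p}$, no polynomial rate is possible: for a fixed discount $\gamma$, the minimax regret is $\exp(-(1+o(1))\sqrt{2p\log(1/\gamma)\log n})$.

## 1 Introduction

A basic task for the theory of offline RL is to say which datasets allow good decisions to be learned. The standard answer has two parts. The data should cover the states and actions of some target policies, and the value function class should be closed under Bellman backups (Munos and Szepesvári, 2008; Chen and Jiang, 2019; Xie et al., 2021). Neither condition is natural in continuous control. A deterministic optimal policy has no density with respect to a diffuse behavior policy, and enlarging a function class can destroy its closure.

Ghasemipour et al. (2021) proposed a different answer. Their Expected-Max Q-Learning operator (EMaQ) maximizes over $N$ actions sampled from the behavior policy, and its suboptimality is controlled by a gap $\Delta(s,N)$. They observed that small values of $N$ work well on benchmarks. They suggested reading the difficulty of an offline problem from the decay of $\Delta$, and left the theory open.

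Their bound concerns an exactly computed fixed point, so it does not say how much data is needed. It is not evident that $\Delta$ could say so. The gap describes the actions available at one state, whereas the statistical difficulty comes from the states to which those actions lead.

In this work we resolve the question in the minimax sense, for data from the behavior policy's discounted occupancy and a finite realizable class of critics. We summarize the curves $\Delta(s,\cdot)$ of the logged states in a table, and we associate a rate with the table. We then prove two results.

- Given the behavior policy, or an estimate that is accurate in Hellinger distance, the rate is achievable from isolated transitions (Theorem 3.1).
- Under a mild nondegeneracy condition, no learner improves on the rate, even with whole episodes and known dynamics (Theorem 3.2).

The two bounds differ by factors polynomial in the effective horizon and in $\log n$.

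The following table gives three cases. The discount $\gamma$ and the size of the class are fixed, the behavior policy is known, and $\omega=\log(1/\gamma)$.

| What is known about the gap | Minimax regret from $n$ transitions |
|---|---|
| $\Delta(s,N)\le(1-1/A)^N$ at all logged states, $A\ge2$ | $n^{-1/\max\{2,\;1+(\log A)/\omega\}+o(1)}$ |
| $\Delta(s,N)\le N^{-p}$ at all logged states | $\exp\big(-(1+o(1))\sqrt{2p\,\omega\log n}\big)$ |
| $\Delta(s,N)\le N^{-p}$ on average over logged states | $(\log n)^{-\omega/\log(1+1/p)+o(1)}$ |

Thus the gap can replace both coverage and completeness. However, the costs of selection multiply along an episode, so a small effective $N$ does not make a problem statistically easy.

We also examine two design choices in EMaQ. In the second row of the table, returning the EMaQ policy of a candidate model squares the worst-case sample size, however $N$ is tuned. Without any model of the behavior policy, learning can be impossible even when $\Delta\equiv0$.

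## 2 Background

We consider an MDP with standard Borel state and action spaces, transition kernel $P$, initial distribution $\rho$ and discount $\gamma\in(0,1)$. Rewards may be random and lie in $[0,1-\gamma]$, so values lie in $[0,1]$. The behavior policy $\mu$ is stationary. Its discounted state occupancy $d$ satisfies

$$d=(1-\gamma)\rho+\gamma\,\mathbb E_{s\sim d,\,a\sim\mu(\cdot|s)}P(\cdot|s,a). \tag{1}$$

We write $d\mu$ for the joint law of $(s,a)$ in this expression, and $Z(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}Z(s,a)$. The dataset consists of $n$ independent transitions $(s,a,r,s')$ with $(s,a)\sim d\mu$.

The optimal values within the support of $\mu$ are the unique bounded solution of

$$Q^*_\mu(s,a)=\mathbb E[r+\gamma V^*_\mu(s')\mid s,a],\qquad V^*_\mu(s)=\operatorname*{ess\,sup}_{a\sim\mu(\cdot|s)}Q^*_\mu(s,a).$$

The **regret** of a possibly time-dependent policy $\pi$ is $\mathbb E_{s\sim\rho}[V^*_\mu(s)-V^\pi(s)]$.

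**Expected-Max Q-Learning.** EMaQ replaces the essential supremum by the expected maximum over $N$ independent draws from $\mu$. Its fixed point is $Q^N_\mu$, and the policy $\pi^N_\mu$ plays the best of $N$ draws according to $Q^N_\mu$. The gap introduced by Ghasemipour et al. (2021) is

$$\Delta(s,N)=V^*_\mu(s)-\mathbb E_{a_1,\dots,a_N\sim\mu(\cdot|s)}\max_{j\le N}Q^*_\mu(s,a_j).$$

They prove in the tabular setting that $\|Q^N_\mu-Q^*_\mu\|_\infty\le\frac{\gamma}{1-\gamma}\max_s\Delta(s,N)$.

**What the learner is given.** The learner has a finite class $\mathcal F$ of candidates $f=(q_f,v_f)$. Here $q_f$ is a state-action function and $v_f$ is a state function, both with values in $[0,1]$. **Realizability** means that $(Q^*_\mu,V^*_\mu)\in\mathcal F$. When $\mu$ is known, $v_f$ can be computed from $q_f$, so this is just realizability of $Q^*_\mu$.

The learner also has a behavior model $\hat\mu$, independent of the dataset, with

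$$\mathbb E_{s\sim d}\,h^2\big(\hat\mu(\cdot|s),\mu(\cdot|s)\big)\le\eta^2,\qquad h^2(\nu,\nu')=\int(\sqrt{\mathrm d\nu}-\sqrt{\mathrm d\nu'})^2 .$$

A known behavior policy corresponds to $\eta=0$. We count samples and do not restrict computation.

## 3 The Expected-Max Gap as a Complexity Measure

We first turn the gaps into a rate. We then give an algorithm that achieves the rate and show that it cannot be improved. All proofs are in Appendix A.

### 3.1 The Gap Table

The gaps at the initial states are not enough: one can make them zero by prepending a step in which all actions are equivalent. We therefore look at all logged states, and take a second expected maximum:

$$\Delta_M(N)=\mathbb E_{s_1,\dots,s_M\sim d}\ \max_{i\le M}\Delta(s_i,N).$$

For $M=1$ this is the average curve. As $M\to\infty$ it tends to the worst-case curve over the logged states. Every problem has such a table, and dominated convergence gives $\Delta_M(N)\to0$ as $N\to\infty$ for each $M$.

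An **envelope** is any function $B:\mathbb N^2\to[0,1]$. A problem **obeys** $B$ if $\Delta_M(N)\le B(M,N)$ for all $M,N$.

### 3.2 From Gaps to a Rate

For $\alpha\in(0,1]$ and $g\in(0,1)$, define

$$D_B(\alpha,g)=\min\left\{1,\ \inf_{M,N}\frac{B(M,N)}{\big(1-(1-\alpha)^M\big)(1-g)^N}\right\}. \tag{2}$$

This quantity bounds the value lost by sampling from the best $g$-fraction of the behavior policy's actions, averaged over the hardest $\alpha$-fraction of the logged states (Lemma A.2).

A **schedule** is a sequence $g_0,g_1,\dots\in(0,1)$. Its **levels** are

$$\alpha_0=1-\gamma,\qquad \alpha_{t+1}=\gamma\alpha_tg_t.$$

For an effective sample size $m>0$, define

$$\boxed{\ \varepsilon_B(m)=\inf_{(g_t)}\ \sup_{t\ge0}\ \gamma^t\min\left\{1,\ \max\left\{D_B(\alpha_t,g_t),\ \frac1{\sqrt{m\alpha_tg_t}}\right\}\right\}.\ } \tag{3}$$

We write $\varepsilon_\Delta$ when $B$ is the problem's own table. The two terms in (3) pull in opposite directions. A smaller $g_t$ loses less value at step $t$, but it leaves less relevant data at that step and at every later one.

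### 3.3 Learning with a Realizable Critic

For a probability measure $\nu$ and a bounded function $Z$, let

$$\langle Z\rangle_{\nu,\alpha}=\frac1\alpha\sup\{\mathbb E_\nu[wZ]:0\le w\le1,\ \mathbb E_\nu w\le\alpha\}=\int_0^\infty\min\Big\{1,\frac{\nu(Z>x)}{\alpha}\Big\}\,\mathrm dx. \tag{4}$$

This is the mean of $\max\{Z,0\}$ over its largest $\alpha$-fraction, also known as its conditional value at risk. An **upper level set** of $Z$ is a set of the form $\{Z>x\}$ or $\{Z\ge x\}$.

The **filter** $\pi_{f,g}(\cdot|s)$ is $\hat\mu(\cdot|s)$ conditioned on its best $g$-fraction under $q_f(s,\cdot)$, with ties at the threshold split proportionally. It plays the role of best-of-$N$ selection with $N\approx1/g$.

Below, $\hat{\mathbb E}$ is the empirical mean and $\hat d$ is the empirical distribution of the states $s$.

> **Algorithm 1: Scheduled Filtering**
>
> **Input:** the data, $\mathcal F$, $\hat\mu$, and $\varepsilon,\delta\in(0,1)$.
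>
> Set $\kappa=18\log(4n|\mathcal F|/\delta)/n$ and $T=\min\{t:\gamma^t\le\varepsilon\}$. Replace each $q_f$ by $\min\{q_f,v_f\}$.
>
> **Stage 1: test the critics.** Let $\hat{\mathcal F}$ contain those $f$ such that, for every $f'\in\mathcal F$ and every upper level set $E$ of $q_{f'}-q_f$,
> $$\sqrt{\hat{\mathbb E}[(r+\gamma v_f(s'))\mathbf 1_E]}\le\sqrt{\hat{\mathbb E}[q_f(s,a)\mathbf 1_E]}+2\sqrt\kappa .$$
>
> **Stage 2: choose the schedule.** Set $\hat\alpha_0=1-\gamma$. For $t=0,\dots,T-1$, take the largest $g\in\{\frac1n,\dots,\frac{n-1}n\}$ for which some $f\in\hat{\mathcal F}$ satisfies
> $$\max_{f'\in\hat{\mathcal F}}\big\langle v_f-q_{f'}(\cdot,\pi_{f,g})\big\rangle_{\hat d,\hat\alpha_t}\le31\,T\varepsilon\gamma^{-t}. \tag{5}$$
> Set $\hat g_t=g$, $\hat\pi_t=\pi_{f,g}$ and $\hat\alpha_{t+1}=\gamma\hat\alpha_t\hat g_t$. If no such pair exists, return $\hat\mu$.
>
> **Output:** the policy that uses $\hat\pi_t$ at each time $t<T$ and $\hat\mu$ afterwards.

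The algorithm uses neither the gap table nor $\eta$.

**Theorem 3.1.** *Assume realizability, and suppose that $\varepsilon>\varepsilon_\Delta\big(1/(\kappa+\eta^2)\big)$. Then, with probability at least $1-\delta$, Algorithm 1 has regret at most $67\,T^2\varepsilon$.*

### 3.4 A Matching Lower Bound

Some envelopes force $\mu$ to be optimal already, and then nothing has to be learned. To exclude such cases, set

$$b=\min\Big\{1,\ \inf_{M,N}2^NB(M,N)\Big\}.$$

The condition $b>0$ says that the envelope allows $\mu$ to toss a fair coin between two actions of unequal value.

**Theorem 3.2.** *Let $B$ be an envelope with $b>0$, let $n,k\ge1$ be integers, and set $\varepsilon=\min\{b,\varepsilon_B(n/k)/3\}$. There are $2^k$ finite two-action problems obeying $B$, with the same behavior policy and the same deterministic dynamics, with the following property. Every learner, even one given the list of problems, has expected regret at least*

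$$\frac{\gamma(1-\gamma)\,\varepsilon}{22\log(e/\varepsilon)}$$

*on one of them. The same holds if the data are at most $(1-\gamma)n$ whole episodes, each continued with probability $\gamma$ after every step.*

Let $R_n(B,k)$ be the minimax expected regret over all problems obeying $B$ and all realizable classes of size at most $2^k$, with $\mu$ known. Combining the two theorems gives the characterization.

**Corollary 3.3.** *There is an absolute constant $C$ such that, for every $\gamma$, every envelope with $b>0$, every $n\ge2$ and every $1\le k\le n$,*

$$\frac{\gamma(1-\gamma)}{C\log(n/b)}\min\{b,\varepsilon_B(n/k)\}\ \le\ R_n(B,k)\ \le\ \frac{C(\log n)^{5/2}}{(1-\gamma)^2}\,\varepsilon_B(n/k).$$

The upper bound uses isolated transitions and a realizable critic. The lower bound allows episodes and a realizable model. These additional resources therefore do not change the rate.

### 3.5 Intuition for the Algorithm

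Without completeness, the Bellman error of a critic cannot in general be estimated at individual state-action pairs. Its average over a fixed set can be. Stage 1 tests the sets on which one candidate falls furthest below another, and one of the candidates is the truth.

Suppose that a surviving critic underestimates on a set of data mass $\beta$. Since it passed the test, it must also underestimate at the successors of that set. By (1), those successors are spread over data mass at least $\gamma\beta$. The gap table then guarantees that a $g$-fraction of the actions there are nearly optimal, so the critic underestimates those actions too.

Each repetition of this argument enlarges the error by $1/\gamma$ and shrinks its mass by $\gamma g$. An initial error much larger than (3) would eventually exceed one, which is impossible.

Overestimation is never ruled out, and it does not need to be. Stage 2 accepts a filter only if all survivors, including the truth, agree that it nearly attains the value $v_f$. Taking the weakest acceptable filter preserves data for the later steps.

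## 4 Related Work

**Offline RL under realizability.** The closest algorithm is the value-function tournament of Xie and Jiang (2021). It learns from a realizable class with sample complexity polynomial in the horizon. It requires a lower bound on the probability of every action and a bound on every transition density relative to the data. We borrow its idea of building tests from pairs of candidates, which in turn draws on Scheffé tests (Devroye and Lugosi, 2001). Theorem 3.1 needs neither coverage condition. It uses the occupancy identity (1) and a behavior model instead, and its sample size can be exponential in the horizon, as Theorem 3.2 shows it must be.

Foster et al. (2022) proved that realizability and concentrability do not suffice for polynomial sample complexity. Jia et al. (2024) showed that policy evaluation under realizability is governed by a concentrability coefficient in an aggregated model. Liu, Snyder and Wei (2026) showed that realizability of the unrestricted optimal Q-function, completeness and single-policy coverage are also insufficient. Positive results under single-policy coverage use further assumptions, such as realizable density ratios (Zhan et al., 2022; Chen and Jiang, 2022). Our results concern the in-support optimum and give matching bounds with no coverage coefficient.

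**Selecting among sampled actions.** Ranking samples from a behavior model was introduced to offline RL in BCQ (Fujimoto et al., 2019) and analyzed as an operator by Ghasemipour et al. (2021). In the one-step setting, Huang et al. (2025) study the trade-off between coverage and reward error for best-of-$N$. Sriraman and Block (2026) also study top-quantile selection of the kind used here. Formula (3) describes how such trade-offs combine over time when the critic must be learned from transitions.

**Proof techniques.** The variational description of conditional value at risk is standard (Rockafellar and Uryasev, 2000). Our lower bound uses Assouad's method (Tsybakov, 2009) on chains with a hidden terminal reward. Hidden rewards at depth also underlie the exponent $\log A/\log(1/\gamma)$ in planning (Kearns et al., 2002; Bubeck and Munos, 2010). What is new here is the transform (2), which both controls the propagation of errors and specifies the hardest chain.

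## 5 Consequences

Throughout this section, $\gamma$ and $k\ge1$ are fixed, $\omega=\log(1/\gamma)$, and $n\to\infty$.

### 5.1 Learnability and Explicit Rates

**Corollary 5.1.**

1. *For any envelope, $R_n(B,k)\to0$ if and only if $\inf_{M,N}B(M,N)=0$.*
2. *If $B(M,N)=(1-1/A)^N$ with $A\ge2$, then $R_n=n^{-1/\max\{2,\,1+(\log A)/\omega\}+o(1)}$.*
3. *If $B(M,N)=N^{-p}$ with $p>0$, then $R_n=\exp\big(-(1+o(1))\sqrt{2p\,\omega\log n}\big)$.*
4. *If $B(1,N)=N^{-p}$ with $p>0$, and $B(M,N)=1$ for $M\ge2$, then $R_n=(\log n)^{-\omega/\log(1+1/p)+o(1)}$.*
5. *If $B(M,N)=B(N)$ does not depend on $M$ and $b>0$, then $R_n=O(n^{-c})$ for some $c>0$ if and only if $\liminf_N B(N)^{1/N}<1$.*

By the first statement, uniform decay of the single curve $\mathbb E_d\Delta(s,N)$ guarantees uniform learnability. A comparison of the third and fourth statements shows that rare states still have a large effect on the rate.

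Polynomial decay is the natural case for continuous actions. For example, the gap is $O(N^{-1/j})$ when the critic is uniformly Lipschitz on $[0,1]^j$ and the behavior density is bounded below.

### 5.2 The Cost of a Constant $N$ and the Role of the Behavior Model

EMaQ uses one value of $N$ for the whole episode. With polynomial gaps, the schedule behind Corollary 5.1 selects aggressively at first and relaxes later. The difference affects the leading term of the rate.

**Proposition 5.2.** *Fix $p>0$. For each large $n$ there are two problems with the same $\mu$ and with $\sup_s\Delta(s,N)\le N^{-p}$ for which the following holds. Suppose that a learner uses the data to choose one of the two models and an integer $N$, and returns that model's policy $\pi^N_\mu$. Then its expected regret on one of the problems is at least*

$$\exp\big(-(1+o(1))\sqrt{p\,\omega\log n}\big).$$

Such a learner needs $n^{2-o(1)}$ transitions to guarantee what Algorithm 1 guarantees with $n$. The proposition does not cover learners that modify the critic, for example by adding a penalty.

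In Theorem 3.1, the squared Hellinger error of the behavior model simply adds to the statistical error $\kappa$. Suppose that $\mu$ lies in a known finite class $\Pi$. Maximum likelihood on $n$ separate transitions gives $\eta^2\le2\log(|\Pi|/\delta)/n$ with probability $1-\delta$. This follows from Markov's inequality for the square root of the likelihood ratio and a union bound. So the upper bound persists with $|\mathcal F||\Pi|$ in place of $|\mathcal F|$.

Some information about $\mu$ is indispensable.

**Proposition 5.3.** *For every $n$ there is a family of problems with $\Delta\equiv0$, all realized by one class of two candidates, on which every learner given only that class and the data has worst-case expected regret at least $\gamma/8$.*

## 6 Conclusion

For data from a known behavior policy's discounted occupancy and a finite realizable class, the expected-max gaps determine the minimax regret over every nondegenerate envelope, up to factors polynomial in the effective horizon and in $\log n$. They do so without coverage or completeness assumptions. The characterization also shows that moderate selection at each step can require a very large dataset over a whole episode.

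Our bounds on regret differ by $(1-\gamma)^{-3}$ and logarithmic factors, and our algorithm enumerates pairs of critics. Closing this gap, allowing misspecified critics, and finding efficient implementations for structured classes remain open.

## Appendix A: Proofs

We write $V=V^*_\mu$ and $Q=\min\{Q^*_\mu,V\}$, so that $f^*=(Q,V)$ is the true candidate after truncation. We have $Q(s,a)\le\mathbb E[r+\gamma V(s')\mid s,a]$ everywhere, with equality for $\mu(\cdot|s)$-almost every $a$.

The function $D_B$ is nonincreasing in $\alpha$ and nondecreasing in $g$. By concavity of $\alpha\mapsto1-(1-\alpha)^M$,

$$D_B(\alpha/2,g)\le2D_B(\alpha,g). \tag{6}$$

### A.1 Tail Averages

By (4), $\langle Z\rangle_{\nu,\alpha}$ is monotone, subadditive and positively homogeneous in $Z$, and nonincreasing in $\alpha$. By Cauchy–Schwarz, it is at most $\sqrt{\mathbb E_\nu Z^2/\alpha}$. The supremum in (4) is attained by a threshold rule, that is, by a convex combination of the indicators of two upper level sets.

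**Lemma A.1.**

- *(a) For policies $\pi,\pi_0$ with $\pi(\cdot|s)\le\pi_0(\cdot|s)/g$ at all states, $\langle Z(\cdot,\pi)\rangle_{d,\alpha}\le\langle Z\rangle_{d\pi_0,\alpha g}$.*
- *(b) For a state function $Z$, $\langle PZ\rangle_{d\mu,\beta}\le\langle Z\rangle_{d,\gamma\beta}$.*
- *(c) Suppose that $Z\le1$ and that $|\sqrt{\nu(Z>x)}-\sqrt{\nu'(Z>x)}|\le\zeta$ for all $x$. Then $|\langle Z\rangle_{\nu,\alpha}-\langle Z\rangle_{\nu',\alpha}|\le2\zeta/\sqrt\alpha$. One may always take $\zeta=h(\nu,\nu')$.*

*Proof.* (a) Given a feasible weight $w(s)$, set $w'=g\,w\,\mathrm d\pi/\mathrm d\pi_0$. Then $w'\in[0,1]$, its mean is at most $\alpha g$, and $\mathbb E_{d\pi_0}[w'Z]=g\,\mathbb E_d[wZ(\cdot,\pi)]$.

(b) Given a feasible weight $w(s,a)$, consider the measure $\gamma\,\mathbb E_{d\mu}[wP(\cdot|s,a)]$. It is at most $d$ by (1), and its mass is at most $\gamma\beta$. Its density $w'$ with respect to $d$ is therefore feasible, and $\mathbb E_d[w'Z]=\gamma\,\mathbb E_{d\mu}[wPZ]$.

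(c) The map $z\mapsto\min\{1,z^2/\alpha\}$ is $2/\sqrt\alpha$-Lipschitz. Apply this under the integral in (4). The last assertion is the reverse triangle inequality in $L^2$. ∎

Note that $h(d\mu,d\hat\mu)\le\eta$.

**Lemma A.2.** *If the problem obeys $B$, then*

$$\langle V-Q(\cdot,\pi_{f^*,g})\rangle_{d,\alpha}\le D_B(\alpha,g)+\frac{2\eta}{\sqrt{\alpha g}}.$$

*Proof.* Let $G(s)=V(s)-\langle Q(s,\cdot)\rangle_{\mu(\cdot|s),g}\in[0,1]$. This is the mean of $V(s)-Q(s,a)$ over its smallest $g$-fraction under $\mu$. Hence $V(s)-Q(s,a)\ge G(s)$ with probability at least $1-g$, which gives

$$\Delta(s,N)\ge(1-g)^NG(s).$$

By concavity and monotonicity, $1-(1-z)^M\ge(1-(1-\alpha)^M)\min\{1,z/\alpha\}$ for $z\in[0,1]$. Therefore

$$\Delta_M(N)\ge(1-g)^N\int_0^1\big[1-(1-d(G>x))^M\big]\mathrm dx\ge(1-g)^N\big(1-(1-\alpha)^M\big)\langle G\rangle_{d,\alpha}.$$

It follows that $\langle G\rangle_{d,\alpha}\le D_B(\alpha,g)$.

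Let $h_s=h(\hat\mu(\cdot|s),\mu(\cdot|s))$. Since $Q(s,\pi_{f^*,g})=\langle Q(s,\cdot)\rangle_{\hat\mu(\cdot|s),g}$, Lemma A.1(c) gives

$$V(s)-Q(s,\pi_{f^*,g})\le G(s)+2h_s/\sqrt g.$$

Finally, $\langle h_s\rangle_{d,\alpha}\le\eta/\sqrt\alpha$. ∎

### A.2 Testing the Critics

Write $y_f=r+\gamma v_f(s')\in[0,1]$. For $f,f'\in\mathcal F$ and $g$ in the grid of Stage 2, consider the following pairs $(X,Y)$:

$$(q_{f'}-q_f,\ y_f),\qquad(q_{f'}-q_f,\ q_f),\qquad\big(v_f-q_{f'}(\cdot,\pi_{f,g}),\ 1\big).$$

There are at most $(n+1)|\mathcal F|^2$ such pairs, and none depends on the dataset.

**Lemma A.3.** *With probability at least $1-\delta$, for all these pairs and all upper level sets $E$ of $X$,*

$$\Big|\sqrt{\hat{\mathbb E}[Y\mathbf 1_E]}-\sqrt{\mathbb E[Y\mathbf 1_E]}\Big|\le\sqrt\kappa .$$

*Proof.* Let $\ell=2\log(4n|\mathcal F|/\delta)$, so that $\kappa=9\ell/n$. For a fixed $[0,1]$-valued variable with mean $z$ and empirical mean $\hat z$, Bernstein's inequality gives

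$$|\hat z-z|\le\sqrt{2z\ell/n}+\ell/n$$

with probability at least $1-2e^{-\ell}$.

This implies $|\sqrt{\hat z}-\sqrt z|\le2\sqrt{\ell/n}$. For the upper deviation, complete the square. The lower deviation is trivial if $z\le4\ell/n$, and otherwise it is at most $|\hat z-z|/\sqrt z$.

Now fix $(X,Y)$ and consider the finite measure $J\mapsto\mathbb E[Y\mathbf 1\{X\in J\}]$ on the real line. Take the open and closed upper level sets at each point where its upper tail crosses a multiple of $1/n$, together with the empty set and the whole space. This gives at most $2n+2$ sets. Every upper level set lies between two of them whose masses differ by at most $1/n$.

The bound for these sets therefore extends to all upper level sets, with total error at most $2\sqrt{\ell/n}+1/\sqrt n\le\sqrt\kappa$. The overall failure probability is at most $4(n+1)^2|\mathcal F|^2e^{-\ell}\le\delta$. ∎

We work on this event for the rest of the upper bound.

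**Lemma A.4.** *We have $f^*\in\hat{\mathcal F}$. Moreover, for every $f\in\hat{\mathcal F}$ and $\beta\in(0,1]$,*

$$\langle Q-q_f\rangle_{d\mu,\beta}\le8\sqrt{\kappa/\beta}+\gamma\langle V-v_f\rangle_{d,\gamma\beta}.$$

*Proof.* For any set $E$ of state-action pairs, $\mathbb E[y_{f^*}\mathbf 1_E]=\mathbb E[Q\mathbf 1_E]$. By Lemma A.3, $f^*$ passes every test.

Let $f$ survive, and let $E$ be an upper level set of $Q-q_f$. The test with $f'=f^*$ and Lemma A.3 give

$$\sqrt{\mathbb E[y_f\mathbf 1_E]}-\sqrt{\mathbb E[q_f\mathbf 1_E]}\le4\sqrt\kappa.$$

Each square root is at most $\sqrt{d\mu(E)}$, so $\mathbb E[(y_f-q_f)\mathbf 1_E]\le8\sqrt{\kappa\,d\mu(E)}$.

Let $w$ be a threshold rule attaining $\langle Q-q_f\rangle_{d\mu,\beta}$. By concavity of the square root, $\mathbb E[w(y_f-q_f)]\le8\sqrt{\kappa\beta}$. The Bellman equation gives

$$\mathbb E[w(Q-q_f)]=\mathbb E[w(y_f-q_f)]+\gamma\,\mathbb E[w\,P(V-v_f)].$$

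Divide by $\beta$ and apply Lemma A.1(b) to the last term. ∎

### A.3 Upper Bound (Theorem 3.1)

**Step 1: a reference schedule on the grid.** Write $D$ for the transform (2) of the problem's own table, and let $m=1/(\kappa+\eta^2)$. By hypothesis, some schedule satisfies

$$\max\{D(\alpha_t,g_t),(m\alpha_tg_t)^{-1/2}\}\le\varepsilon\gamma^{-t}<1\qquad(t<T).$$

In particular, $\alpha_tg_t\ge\kappa\ge2/n$. Rounding $g_t$ down to a multiple of $1/n$ therefore multiplies it by at least $1-\alpha_t/2$. Since $\sum_t\alpha_t\le1$, the product of these factors is at least $1/2$.

From now on, $(g_t,\alpha_t)$ denotes the rounded schedule and its levels. With $u_t=2\varepsilon\gamma^{-t}$, (6) gives

$$D(\alpha_t,g_t)\le u_t,\qquad\sqrt{\frac{\kappa+\eta^2}{\alpha_tg_t}}\le u_t\qquad(t<T). \tag{7}$$

**Step 2: no survivor underestimates by much.** Let $\pi^*_t=\pi_{f^*,g_t}$, and define

$$e_t=\max_{f\in\hat{\mathcal F}}\langle V-q_f(\cdot,\pi^*_t)\rangle_{d,\alpha_t}\quad(t<T),\qquad e_T=1.$$

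Since $q_f\le v_f$, every survivor satisfies

$$\langle V-v_f\rangle_{d,\alpha_t}\le e_t\qquad(t\le T). \tag{8}$$

Split $V-q_f(\cdot,\pi_t^*)$ into $V-Q(\cdot,\pi^*_t)$ and $(Q-q_f)(\cdot,\pi^*_t)$. By Lemma A.2 and (7), the first part contributes at most $3u_t$. For the second, we use Lemma A.1(a), Lemma A.1(c), and then Lemma A.4 with (8):

$$\langle(Q-q_f)(\cdot,\pi^*_t)\rangle_{d,\alpha_t}\le\langle Q-q_f\rangle_{d\hat\mu,\alpha_tg_t}\le2u_t+\langle Q-q_f\rangle_{d\mu,\alpha_tg_t}\le10u_t+\gamma e_{t+1}.$$

Thus $\gamma^te_t\le26\varepsilon+\gamma^{t+1}e_{t+1}$. Since $\gamma^Te_T\le\varepsilon$, we obtain

$$e_t\le27\,T\varepsilon\gamma^{-t}. \tag{9}$$

**Step 3: the chosen schedule is no more aggressive than the reference.** We show by induction that Stage 2 succeeds, with $\hat\alpha_t\ge\alpha_t$ and $\hat g_t\ge g_t$. The levels agree at $t=0$.

Suppose that $\hat\alpha_t\ge\alpha_t$. By Lemmas A.3 and A.1(c), replacing $\hat d$ by $d$ in (5) changes the left side by at most

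$$2\sqrt{\kappa/\hat\alpha_t}\le4\varepsilon\gamma^{-t}.$$

Tail averages are nonincreasing in the level, so (9) shows that $(f^*,g_t)$ satisfies (5). Hence $\hat g_t\ge g_t$ and $\hat\alpha_{t+1}\ge\alpha_{t+1}$.

Let $f$ be the candidate chosen at step $t$. Using (8), (9), and (5) with $f'=f^*$,

$$\langle V-Q(\cdot,\hat\pi_t)\rangle_{d,\hat\alpha_t}\le\langle V-v_f\rangle_{d,\hat\alpha_t}+\langle v_f-Q(\cdot,\hat\pi_t)\rangle_{d,\hat\alpha_t}\le62\,T\varepsilon\gamma^{-t}. \tag{10}$$

**Step 4: regret.** Let $L_t$ be $V$ minus the value of the output policy from time $t$ onwards. Then $L_t\le1$ and

$$L_t\le V-Q(\cdot,\hat\pi_t)+\gamma(PL_{t+1})(\cdot,\hat\pi_t).$$

Apply (10) to the first part. To the second, apply parts (a), (c) and (b) of Lemma A.1, in that order. This gives

$$\langle L_t\rangle_{d,\hat\alpha_t}\le62\,T\varepsilon\gamma^{-t}+2u_t+\gamma\langle L_{t+1}\rangle_{d,\hat\alpha_{t+1}}.$$

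Multiplying by $\gamma^t$ and summing over $t<T$ yields

$$\langle L_0\rangle_{d,1-\gamma}\le66\,T^2\varepsilon+\gamma^T\le67\,T^2\varepsilon.$$

By (1), $(1-\gamma)\rho\le d$. The density of $(1-\gamma)\rho$ with respect to $d$ is thus a feasible weight in (4), so $\mathbb E_\rho L_0\le\langle L_0\rangle_{d,1-\gamma}$. ∎

### A.4 Lower Bound (Theorem 3.2)

Set $m=n/k$, $T=\min\{t:\gamma^t\le\varepsilon\}$, $x_t=\varepsilon\gamma^{-t}$ and $\theta=2^{-1/T}$.

**Step 1: a schedule that runs out of data.** Start from $\alpha_0=1-\gamma$. At step $t<T$, let $j\ge0$ be the smallest integer such that

$$D_B(\alpha_t,\theta^{j+1})\le x_t\qquad\text{or}\qquad m\alpha_t\theta^jx_t^2<1.$$

Set $g_t=\theta^j$ and $\alpha_{t+1}=\gamma\alpha_tg_t$. By minimality of $j$, either $g_t=1$ or $D_B(\alpha_t,g_t)>x_t$. In both cases,

$$x_t\big(1-(1-\alpha_t)^M\big)(1-g_t)^N\le B(M,N)\qquad\text{for all }M,N. \tag{11}$$

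We claim that some $\tau<T$ satisfies

$$m\alpha_\tau g_\tau x_\tau^2<1. \tag{12}$$

Suppose not. Then $D_B(\alpha_t,\theta g_t)\le x_t$ for every $t<T$. Consider the schedule $g'_t=\theta g_t$, extended arbitrarily for $t\ge T$. For $t<T$, its levels satisfy $\alpha'_t\ge\alpha_t/2$ and $\alpha'_tg'_t\ge\alpha_tg_t/2$. By (6), every term of (3) with $t<T$ is at most $2\varepsilon$. The remaining terms are at most $\gamma^T\le\varepsilon$. Hence $\varepsilon_B(m)\le2\varepsilon$, which contradicts $\varepsilon\le\varepsilon_B(m)/3$.

**Step 2: the problems.** Let

$$\lambda=\frac1{4\log(e/\varepsilon)},\qquad\Gamma=\frac{\gamma(1-\gamma)\lambda\varepsilon}2.$$

Since $(1-\gamma)T\le\log(e/\varepsilon)$, we have $(1-\gamma)\lambda T\le1/4$.

The MDP has $k$ components and one absorbing state. Component $i$ has a root, a chain $z_0,\dots,z_\tau$, and a hidden bit $\sigma_i\in\{0,1\}$. The initial distribution is uniform on the roots. Every reward is $(1-\gamma)/2$ unless specified below.

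- At the root, $\mu$ is uniform over *enter* and *exit*. The action *enter* leads to $z_0$. The action *exit* pays an extra $\Gamma$ and leads to the absorbing state.
- At $z_t$, the action *on* has probability $g_t$ and moves along the chain. The action *off* leads to the absorbing state. If $g_t=1$, both actions act as *on* and $\mu$ is uniform over them.
- At $z_\tau$, the action *on* leads to the absorbing state. It pays $1-\gamma$ times a Bernoulli variable with mean $\frac12+\sigma_i\lambda x_\tau$.

If $\sigma_i=0$, all actions along the chain are tied. If $\sigma_i=1$, *on* beats *off* at $z_t$ by

$$\gamma^{\tau-t}(1-\gamma)\lambda x_\tau=(1-\gamma)\lambda x_t.$$

At the root, *enter* has optimal value $\frac12+2\sigma_i\Gamma$ and *exit* has value $\frac12+\Gamma$. So the bit determines the correct root action, and the wrong action loses $\Gamma$.

**Step 3: the problems obey $B$.** The $k$ copies of $z_t$ have total $d$-mass $\gamma\alpha_t/2\le\alpha_t$. Bounding the maximum by a sum over layers and using (11),

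$$\Delta_M(N)\le\Gamma2^{-N}+\sum_{t\le\tau}\big(1-(1-\alpha_t)^M\big)(1-\gamma)\lambda x_t(1-g_t)^N\le\Big(\frac12+\frac14\Big)B(M,N).$$

For the first term we used $\Gamma\le b/2$.

**Step 4: the bits cannot be learned.** A transition shows the Bernoulli reward of component $i$ with probability $\gamma\alpha_\tau g_\tau/(2k)$. An episode shows it at most once, with $1/(1-\gamma)$ times that probability. Nothing else in the data depends on $\sigma_i$.

We have $\mathrm{KL}(\mathrm{Ber}(\frac12+\xi)\,\|\,\mathrm{Ber}(\frac12))\le4\xi^2$. In either data model, with the other bits fixed, (12) therefore bounds the divergence between the data laws for $\sigma_i=1$ and $\sigma_i=0$ by

$$2\lambda^2m\alpha_\tau g_\tau x_\tau^2\le\frac18 .$$

By Pinsker's inequality, their total variation distance is at most $1/4$. Under uniformly random bits, the learner thus takes the wrong action at each root with probability at least $3/8$. Its expected regret is at least

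$$\frac{3\Gamma}8=\frac{3\gamma(1-\gamma)\varepsilon}{64\log(e/\varepsilon)}\ge\frac{\gamma(1-\gamma)\varepsilon}{22\log(e/\varepsilon)}.$$

Some fixed choice of the bits gives at least this expected regret. ∎

### A.5 The Minimax Rate (Corollary 3.3)

By (3), $\varepsilon_B(m)$ is nonincreasing in $m$ and nondecreasing in $B$. It also satisfies

$$\varepsilon_B(m/c)\le\sqrt c\,\varepsilon_B(m)\quad(c\ge1),\qquad\varepsilon_B(m)\ge\min\{1,m^{-1/2}\}.$$

For the lower bound, apply Theorem 3.2 with the class of optimal value pairs of its $2^k$ problems. The second inequality above gives $\log(e/\varepsilon)=O(\log(n/b))$.

For the upper bound, take $\eta=0$ and $\delta=1/n$. Then $\kappa\le C_1k\log n/n$ for an absolute constant $C_1$. Run Algorithm 1 with

$$\varepsilon=2\,\varepsilon_B\Big(\frac n{C_1k\log n}\Big)\le2\sqrt{C_1\log n}\ \varepsilon_B(n/k). \tag{13}$$

If $\varepsilon\ge1$, the claim is trivial. Otherwise, Theorem 3.1 bounds the expected regret by $67T^2\varepsilon+1/n$. Since $\varepsilon\ge n^{-1/2}$, we have $1/n\le\varepsilon$ and $T=O(\log n/(1-\gamma))$. ∎

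### A.6 Explicit Rates (Corollary 5.1)

Constants in this subsection may depend on $\gamma$, $k$ and $B$. Theorem 3.2 and the choice (13) give

$$\frac{c\,\varepsilon_1}{\log(e/\varepsilon_1)}\le R_n\le C\varepsilon_2\log^2(e/\varepsilon_2),\qquad\varepsilon_1=\varepsilon_B(n/k),\quad\varepsilon_2=\varepsilon_B\Big(\frac n{C_1k\log n}\Big).$$

Only the lower bound needs $b>0$. It therefore suffices to evaluate $\varepsilon_B$.

For $\varepsilon\in(0,1)$, define $T$ and $x_t$ as in A.4, so that $T=\log(1/\varepsilon)/\omega+O(1)$. Call a schedule *valid* if $D_B(\alpha_t,g_t)\le x_t$ for all $t<T$, and let

$$m(\varepsilon)=\inf_{\text{valid schedules}}\ \max_{t<T}\frac1{\alpha_tg_tx_t^2}.$$

Then $\varepsilon_B(m)\le\varepsilon$ for $m>m(\varepsilon)$, and $\varepsilon_B(m)\ge\varepsilon$ for $m<m(\varepsilon)$. Since $\alpha_tg_t=\alpha_{t+1}/\gamma$ is decreasing and $\varepsilon\le x_t<1$,

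$$\log m(\varepsilon)=\inf_{\text{valid schedules}}\log(1/\alpha_T)+O(\log(1/\varepsilon)). \tag{14}$$

**Part 1.** We have $D_B(\alpha,g)\le B(M,N)/(\alpha(1-g)^N)$. If $\inf B=0$, this can be made arbitrarily small for any $\alpha$, by first choosing $M,N$ and then $g$. A valid schedule thus exists for every $\varepsilon$, so $\varepsilon_B(m)\to0$. If $\inf B=b_0>0$, then $b\ge b_0$ and $\varepsilon_B(m)\ge b_0$ for every $m$.

**Part 2.** Here $D_B=0$ for $g<1/A$, and $D_B=1$ otherwise. Therefore

$$m(\varepsilon)=\max_{t<T}\frac{A(\gamma A)^t}{(1-\gamma)\varepsilon^2}\asymp\varepsilon^{-\max\{2,\ 1+(\log A)/\omega\}}.$$

**Part 3.** For every $g\in(0,1)$, we have $\inf_NN^{-p}(1-g)^{-N}\ge cg^p$, because $z^pe^{-z}$ is bounded. For $g\le1/2$, the choice $N=\lceil1/g\rceil$ gives a matching upper bound $Cg^p$.

Validity thus requires $g_t\le Cx_t^{1/p}$, and $g_t=cx_t^{1/p}$ is valid for small $c$. By (14),

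$$\log m(\varepsilon)=\frac1p\sum_{t<T}\big(\log(1/\varepsilon)-t\omega\big)+O(\log(1/\varepsilon))=\frac{\log^2(1/\varepsilon)}{2p\,\omega}+O(\log(1/\varepsilon)).$$

Inverting this relation gives the claim.

**Part 4.** By the same estimates, validity requires $g_t\le C(\alpha_tx_t)^{1/p}$, and $g_t=c(\alpha_tx_t)^{1/p}$ is valid. Put $\ell_t=\log(1/\alpha_t)$. The latter schedule satisfies

$$\ell_{t+1}=(1+1/p)\,\ell_t+\tfrac1p\log(1/x_t)+O(1),$$

and every valid schedule satisfies the corresponding lower bound.

We have $0\le\log(1/x_t)\le\log(1/\varepsilon)$, with equality on the right at $t=0$. For small $\varepsilon$, the infimum of $\ell_T$ is therefore $\Theta\big((1+1/p)^T\log(1/\varepsilon)\big)$. By (14),

$$\log m(\varepsilon)=\varepsilon^{-\log(1+1/p)/\omega+o(1)}.$$

Inverting again gives the claim.

**Part 5.** Here $D_B$ does not depend on $\alpha$. If $\liminf_N B(N)^{1/N}<1$, then $D_B(\cdot,g)=0$ for some $g>0$. The constant schedule $g$ makes $m(\varepsilon)$ polynomial in $1/\varepsilon$.

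Otherwise, since $B$ is positive, $D_B(\cdot,g)>0$ for every $g$. For any fixed $g$, a valid schedule then has $g_t<g$ for all but $O_g(1)$ of the times $t<T$. Hence $m(\varepsilon)\ge c_g\,\varepsilon^{-\log(1/g)/\omega}$. As $g$ is arbitrary, no polynomial rate is possible. ∎

### A.7 A Constant $N$ (Proposition 5.2)

Choose $c_0\in(0,1]$ such that $c_0g^p(1-g)^N\le N^{-p}$ for all $g\in(0,1)$ and all $N$. A two-action state then meets the required bound on $\Delta$ whenever its better action has probability $g$ and advantage at most $c_0g^p$.

For a large integer $N_0$, set

$$w=\tfrac12(1-\gamma)c_02^{-p},\qquad u=wN_0^{-p},\qquad\tau=\lfloor p\log N_0/\omega\rfloor,\qquad g=\frac{\log(2\tau)}{N_0}.$$

All rewards are $(1-\gamma)/2$ unless specified, and all unspecified transitions lead to an absorbing state. The episode starts in one of two components, each with probability $1/2$.

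- The first component is a single state with two actions. One of them has probability $1/(2N_0)$ and pays an extra $u$.
- The second component is a chain of $\tau$ states, in which *on* has probability $g$ and advances. The last *on* pays an extra $u$ and leads to a final state. There $\mu$ is uniform over two actions, and the action that differs from a hidden bit $\sigma$ pays $w$ less.

The advantages in the first component and along the chain are at most $u\le c_0(2N_0)^{-p}\le c_0g^p$. The advantage at the final state is $w\le c_02^{-p}$. So both problems meet the bound on $\Delta$.

If $N\le N_0$, the policy misses the good action in the first component with probability at least $1/2$. Its regret is then at least $u/4$.

Suppose that $N>N_0$. In either model, the $Q^N_\mu$-advantage of the last *on* is $u-\gamma w2^{-N}$, which is positive for large $N_0$. By backward induction, *on* is preferred throughout the chain. The policy therefore traverses the chain with probability at least $1-\tau e^{-gN_0}=1/2$. If it was computed in the wrong model, it takes the worse final action with probability at least $1/2$. Its regret is then at least $\gamma^\tau w/8\ge u/8$.

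If $2n\le g^{-\tau}$, then with probability at least $1/2$ no transition starts at the final state. On this event the data carry no information about $\sigma$. Under a uniform $\sigma$, the expected regret is therefore at least $u/32$.

Finally, $\log g^{-\tau}=(1+o(1))\,p\log^2N_0/\omega$. We can thus satisfy $2n\le g^{-\tau}$ with $\log N_0=(1+o(1))\sqrt{\omega\log n/p}$. Substituting this into $u=wN_0^{-p}$ proves the claim. ∎

### A.8 No Behavior Model (Proposition 5.3)

There are two actions and $2n$ equally likely initial states. In addition there are a fork, a safe absorbing state that pays $1-\gamma$ per step, and a dead absorbing state that pays zero.

At initial state $i$, both actions pay $1-\gamma$. A hidden action $a_i$ leads to the safe state, and the other action leads to the fork. At the fork, a hidden action $\sigma$ pays $1-\gamma$ and leads to the safe state. The other action pays zero and leads to the dead state.

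The behavior policy plays $a_i$ at state $i$ and $\sigma$ at the fork. It is optimal everywhere, so $\Delta\equiv0$. Both actions have optimal value one at every initial state. The pair $(Q^*_\mu,V^*_\mu)$ therefore depends only on $\sigma$, and two candidates realize the whole family.

Draw all hidden actions independently and uniformly. The data never visit the fork, and they miss at least half of the initial states. From an unseen initial state, the learner reaches the fork with probability $1/2$. It then reaches the dead state with probability $1/2$, losing $\gamma$. Its expected regret is at least $\gamma/8$. ∎
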